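# Oracle inequalities for approximate Bayesian computation: a short proof by Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) replaces evaluation of the likelihood by simulation. For the exponential kernel, Ridgway (2017) used PAC-Bayesian analysis to obtain finite sample oracle inequalities under misspecification, first for the summary statistics and then for the parameter. We prove the inequality for the parameter directly, by applying the Cauchy–Schwarz inequality once to the numerator of the pseudo-posterior and once to its denominator. The proof uses no relative entropy or variational formula, and it bounds an exponential moment rather than a mean. The inequality for the statistics follows in one more line. The printed statement for the parameter contains three slips. We prove the statement that its original proof supports, and show by counterexamples that each of the three corrections is necessary.

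**Contents.** 1 Introduction · 2 Set up and definitions · 3 Theoretical bounds · 4 Example of bounds · 5 Proofs and supporting results · 6 Summary

## 1 Introduction

Many statistical models are easy to simulate although their likelihood is out of reach. For such models, ABC draws a parameter from the prior, simulates a sample, and weights the pair by how close the simulated summary statistics are to the observed ones (see Marin et al., 2012). This paper concerns the exponential weight $e^{-\lambda D}$, where $D$ is the distance between the two summaries. The observations need not come from the model.

Concentration of rejection ABC is studied by Frazier et al. (2018) and, allowing misspecification, by Bernton et al. (2019), Frazier et al. (2020) and Legramanti et al. (2025). Nguyen (2026) obtains nonparametric minimax rates. For the exponential weight, the main theorem of Ridgway (2017, Theorem 1) bounds the mean distance to the oracle parameter, with high probability and at every sample size.

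The only proof of that theorem known to us is the original one, which follows Catoni (2007) and Alquier et al. (2016). From the variational formula for relative entropy it derives two deviation bounds, uniform over all probability measures. It then identifies the pseudo-posterior as the minimizer of one of them and compares it with a localized prior. This gives the bound on the statistics. A further change of measure, a second comparison and a union bound give the bound on the parameter.

We estimate two integrals instead. An exponential moment of the pseudo-posterior is a ratio $N/Z$. Cauchy–Schwarz bounds $N$ from above and $Z$ from below in terms of the same random variable $W$, and Markov's inequality is applied once, to $W$.

The ingredients have precedents. Bounding the numerator and denominator of a posterior separately goes back to Schwartz (1965); see Syring and Martin (2023) for Gibbs posteriors. Maurer (2025, Theorem 3.1) cancels the Gibbs weight inside an exponential moment, in line with Rivasplata et al. (2020). Hölder's inequality replaces the entropic change of measure in Bégin et al. (2016) and Alquier and Guedj (2018), and Chai and Bonilla (2025) give a Hölder-type lower bound on a normalizing constant. An analogue of our integral $m(e^{-\lambda R/2})$ below appears in Wang and Yang (2026), who reach it through two PAC-Bayesian inequalities. The triangle inequalities in our main proof are Ridgway's. What we add is the pair of Cauchy–Schwarz factorizations that replaces the rest of his argument, together with the counterexamples.

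Section 2 fixes the framework. Section 3 states the oracle inequalities and compares them with the printed ones. Section 4 gives better constants for statistics with bounded differences. All proofs are in Section 5, and the main one occupies Sections 5.1 and 5.3.

### Notation

We write $\nu(g)$ or $\nu g$ for $\int g\,d\nu$, and $\mu\otimes\nu$ for a product measure. As in Ridgway (2017), all functions are taken to be measurable, the means of the statistics are taken to exist, and the prior is carried by its support.

## 2 Set up and definitions

The observed sample $Y=(Y_1,\dots,Y_n)$ has law $\mathbb P$. The model is a family $(\pi_\theta)_{\theta\in\Theta}$ of laws for a simulated sample $X$, and $\pi$ is a prior on the normed space $(\Theta,\|\cdot\|)$. The statistic $S$ maps both samples into a convex set equipped with a metric $d$. Put

$$m(d\theta,dX)=\pi(d\theta)\,\pi_\theta(dX),$$

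$$D=d(S(X),S(Y)),\qquad R=\mathbb P D,\qquad U=d(S(X),\pi_\theta S).$$

Here $R$ is a function of $X$, and $U$ is a function of $(\theta,X)$. Only $D$ depends on the data.

**Definition 1.** The ABC pseudo-posterior at inverse temperature $\lambda>0$ is

$$\varrho_\lambda(d\theta,dX)=\frac{e^{-\lambda D}}{Z}\,m(d\theta,dX),\qquad Z=m(e^{-\lambda D}).$$

**Definition 2.** An oracle parameter $\theta^\star$ is a minimizer of $\theta\mapsto d(\pi_\theta S,\mathbb PS)$.

For $\delta>0$ let $B=\{\theta:\|\theta-\theta^\star\|<\delta\}$. The bounds involve the bias and three mean fluctuations:

$$b=d(\pi_{\theta^\star}S,\mathbb PS),\qquad w=\mathbb P\,d(S,\mathbb PS),\qquad v=\sup_{\theta\in B}\pi_\theta U,\qquad V=\sup_{\theta\in\operatorname{supp}\pi}\pi_\theta U.$$

### 2.1 Assumptions and discussion

We keep Ridgway's numbering of the assumptions. Both $n$ and $\lambda$ are fixed, so we shorten his $f(n,\lambda)$ and $\tilde f(n,\lambda)$ to $f$ and $\tilde f$. Both are nonnegative.

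**(A1)** For both signs, $m\otimes\mathbb P\big(e^{\pm\lambda(D-R)}\big)\le e^{f}$.

**(A2)** The metric $d$ is jointly convex.

As in the original, convexity is understood as Jensen's inequality: for probability measures $\mu$ and $\nu$,

$$d(\mu S,\nu S)\le\iint d(S(x),S(y))\,\mu(dx)\,\nu(dy).$$

This holds for any metric given by a norm.

**(A3)** There are $\bar\delta>0$ and $L<\infty$ such that $d(\pi_\theta S,\pi_{\theta^\star}S)\le L\|\theta-\theta^\star\|$ whenever $\|\theta-\theta^\star\|<\bar\delta$.

From now on $0<\delta<\bar\delta$ and $0<\epsilon<1$.

## 3 Theoretical bounds

The first bound is Lemma 1 of Ridgway (2017), with the same assumptions and constants.

**Lemma 1.** *Under (A1)–(A3), with probability at least $1-\epsilon$,*

$$d(\varrho_\lambda S,\mathbb PS)\le b+v+L\delta+w+\frac2\lambda\Big(f-\log\pi(B)+\log\frac2\epsilon\Big).$$

*Proof.* See Section 5.2. ∎

The proof of the main theorem does not use this lemma.

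### 3.1 Bounds in parameter space

To pass to the parameter we need identifiability, and concentration of the simulated statistics.

**(A4)** There is $K\in(0,\infty)$ such that $\|\theta-\theta^\star\|\le K\,d(\pi_\theta S,\pi_{\theta^\star}S)$ for all $\theta\in\Theta$.

**(A5)** $m\big(e^{\lambda(U-\pi_\theta U)}\big)\le e^{\tilde f}$.

**Theorem 1.** *Under (A1)–(A5), with probability at least $1-\epsilon$,*

$$\varrho_\lambda\big(\|\theta-\theta^\star\|\big)\le K\big(3b+2v+2L\delta+2w+V\big)+\frac K\lambda\Big(3f+\tilde f-4\log\pi(B)+\log\frac8{\epsilon^3}\Big).\tag{1}$$

*The same bound holds for the larger quantity $\frac{2K}{\lambda}\log\varrho_\lambda\big(e^{\lambda\|\theta-\theta^\star\|/(2K)}\big)$.*

*Proof.* See Section 5.3. ∎

*Remark 1.* Let $M$ be the right side of (1). On the same event, the last assertion gives the tail bound $\varrho_\lambda(\|\theta-\theta^\star\|>M+2Kt/\lambda)\le e^{-t}$ for all $t>0$.

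### 3.2 Comparison with the printed statement

Theorem 1 of Ridgway (2017) has $32$ where (1) has $8$. Its printed form differs from ours in three other places. In each of them, our version is the one that the original proof (Section 7.4 there) uses or yields.

1. Assumption (A5) is printed with $-\lambda$ in the exponent. The proof applies it with $+\lambda$.
2. The term $v$ is printed as a supremum over $\theta\in B$ of $v^\star=\pi_{\theta^\star}d(S,\pi_{\theta^\star}S)$, which does not depend on $\theta$. The last display of the proof has $v$.
3. The coefficient of $Kf/\lambda$ is printed as $2$. The proof incurs $2f/\lambda$ through Lemma 1. It then uses a deviation bound once more and omits the resulting $f/\lambda$.

No argument can avoid these corrections, because the printed statement is false.

**Proposition 1.** *Inequality (1), even with $32$ in place of $8$, becomes false under any one of the following changes:*

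*(i) the sign of the exponent in (A5) is reversed;*

*(ii) $v$ is replaced by $v^\star$;*

*(iii) $3f$ is replaced by $\kappa f$, for any fixed $\kappa<3$.*

*The counterexamples for (ii) and (iii) satisfy (A5) with both signs.*

*Proof.* See Section 5.4. ∎

## 4 Example of bounds

In both of Ridgway's examples, the observations are independent and changing one of them moves $S(Y)$ by at most some $c$ in the metric $d$. The bounded differences inequality applies in this situation. It states that if a function $g$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $\log\mathbb E\,e^{t(g-\mathbb Eg)}\le t^2nc^2/8$ for all real $t$ (Boucheron et al., 2013, proof of Theorem 6.2).

Take $g=d(s,S(Y))$ for a fixed point $s$. The choice $s=S(X)$ gives (A1) with $f=\lambda^2nc^2/8$. The choice $s=\mathbb PS$ gives the following, with the same $f$.

**(A1′)** The variable $T=d(S(Y),\mathbb PS)$ satisfies $\mathbb P\big(e^{\lambda(T-w)}\big)\le e^f$.

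Under this condition the printed coefficient $2$ is valid, and several other constants improve.

**Proposition 2.** *Under (A1′) and (A3)–(A5), with probability at least $1-\epsilon$,*

$$\varrho_\lambda\big(\|\theta-\theta^\star\|\big)\le K\big(2b+v+L\delta+2w+V\big)+\frac K\lambda\Big(2f+\tilde f-\log\pi(B)+2\log\frac1\epsilon\Big).$$

*Proof.* See Section 5.5. ∎

## 5 Proofs and supporting results

In proving each bound we may assume that its right side is finite. In particular $\pi(B)>0$.

### 5.1 Preliminary results

Let $W=m\big(e^{\lambda|D-R|}\big)$. Since $e^{|t|}\le e^t+e^{-t}$, Tonelli's theorem and (A1) give $\mathbb PW\le2e^f$. By Markov's inequality, with probability at least $1-\epsilon$,

$$W\le 2e^f/\epsilon.\tag{2}$$

Fix a sample $Y$ satisfying (2). The rest of the argument for Lemma 1 and Theorem 1 is deterministic.

Put $r=b+v+L\delta+w$. For $\theta\in B$, the triangle inequality along $S(X),\ \pi_\theta S,\ \pi_{\theta^\star}S,\ \mathbb PS,\ S(Y)$ and (A3) give

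$$D\le U+L\delta+b+d(\mathbb PS,S(Y)).\tag{3}$$

This holds for every pair of samples, so integrating over both gives $\pi_\theta R\le r$. By Jensen's inequality, $\pi_\theta(e^{-\lambda R/2})\ge e^{-\lambda r/2}$ for $\theta\in B$. Using $-R\le-D+|D-R|$ and then Cauchy–Schwarz,

$$\pi(B)\,e^{-\lambda r/2}\le m\big(e^{-\lambda R/2}\big)\le m\big(e^{-\lambda D/2}\,e^{\lambda|D-R|/2}\big)\le\sqrt{ZW}.$$

Therefore

$$\frac1Z\le\frac{e^{\lambda r}\,W}{\pi(B)^2}.\tag{4}$$

### 5.2 Proof of Lemma 1

By (A2), Jensen's inequality and (4),

$$e^{\lambda d(\varrho_\lambda S,\mathbb PS)}\le e^{\lambda\varrho_\lambda(R)}\le\varrho_\lambda(e^{\lambda R})=\frac{m(e^{\lambda(R-D)})}{Z}\le\frac WZ\le\frac{e^{\lambda r}\,W^2}{\pi(B)^2}.$$

Insert (2) and take logarithms. ∎

### 5.3 Proof of Theorem 1

By (A2), $d(S(X),\mathbb PS)\le R$. Hence (A4) and the triangle inequality along $\pi_\theta S,\ S(X),\ \mathbb PS,\ \pi_{\theta^\star}S$ give

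$$\|\theta-\theta^\star\|/K\le U+R+b.$$

We have $R-2D\le|D-R|$ because $D\ge0$, and $m(e^{\lambda U})\le e^{\lambda V+\tilde f}$ by (A5). So Cauchy–Schwarz gives

$$N:=m\big(e^{\lambda\|\theta-\theta^\star\|/(2K)}\,e^{-\lambda D}\big)\le m\big(e^{\lambda(U+b)/2}\,e^{\lambda|D-R|/2}\big)\le\sqrt{e^{\lambda(V+b)+\tilde f}\,W}.$$

Combining this with (4) and (2),

$$\Big[\varrho_\lambda\big(e^{\lambda\|\theta-\theta^\star\|/(2K)}\big)\Big]^2=\frac{N^2}{Z^2}\le\frac{e^{\lambda(V+b+2r)+\tilde f}\,W^3}{\pi(B)^4}\le\frac{8\,e^{\lambda(V+b+2r)+3f+\tilde f}}{\epsilon^3\,\pi(B)^4}.$$

Take logarithms and multiply by $K/\lambda$. Since $b+2r=3b+2v+2L\delta+2w$, this is the bound on the exponential moment. Jensen's inequality then gives (1). ∎

### 5.4 Proof of Proposition 1

Take $n=1$, let all spaces be $\mathbb R$ with the usual distance, and let $S$ be the identity. Say that $\theta$ has *noise* $(u,q)$ if, under $\pi_\theta$, the variable $X$ equals $\theta-u$ or $\theta+u$ with probability $q/2$ each, and equals $\theta$ otherwise. In that case $\pi_\theta U=qu$. Wherever no noise is specified, $X=\theta$.

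Then $\pi_\theta S=\theta$ for all $\theta$. Hence $\theta^\star=\mathbb PS$, $b=0$, and (A2)–(A4) hold with $K=L=1$ and any $\bar\delta$.

Each prior below has two atoms. The *weight* of an atom $\theta$ is its unnormalized posterior mass $\pi(\{\theta\})\,\pi_\theta(e^{-\lambda D})$. We let $\lambda\to\infty$ with $\epsilon$ fixed. In each case $\pi(B)$ stays bounded away from zero, so the two logarithmic terms of (1) tend to zero. Any sufficiently large $\lambda$ then gives a counterexample.

**(i)** Let $Y=0$ and $\delta=2$. Put prior mass $1/2$ on each of $1$ and $7$, and give $7$ the noise $(7,1/7)$. Then $v=w=0$, $V=1$ and $\pi(B)=1/2$, and (A1) holds with $f=0$. Since $\pi_\theta U-U\le1$, the reversed (A5) holds with $\tilde f=\lambda$. The right side of (1) tends to $4+1+1=6$.

The atom $1$ has weight $e^{-\lambda}/2$, and the atom $7$ has weight at least $1/28$. So the left side tends to $7$.

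**(ii)** Let $Y=0$ and $\delta=0.2$. Put mass $p=e^{-0.8\lambda}$ on $2$, with noise $(2,1/2)$, and mass $1-p$ on $0.1$, with noise $(1,1)$. Then $v^\star=w=0$, $V=1$ and $\pi(B)=1-p$, and again we may take $f=0$. The quantity $|U-\pi_\theta U|$ equals $0$ at the atom $0.1$ and $1$ at the atom $2$. Thus (A5) holds for both signs with $\tilde f=\log(1+e^{0.2\lambda})$. The modified right side tends to $0.4+1+0.2=1.6$.

The atom $0.1$ has weight at most $e^{-0.9\lambda}$, and the atom $2$ has weight at least $e^{-0.8\lambda}/4$. So the left side tends to $2$.

**(iii)** Fix $0<\epsilon<\eta<1/3$. Let $Y=3$ with probability $\eta$ and $Y=0$ otherwise, so that $\theta^\star=3\eta$ and $w\le6\eta$. Put mass $p=\eta^{-2}e^{-2\lambda}$ on $5$, with noise $(2,2\eta)$, and mass $1-p$ on $1$. With $\delta=1$ we have $v=0$, $V=4\eta$ and $\pi(B)=1-p$.

At the atom $1$ we have $D\in\{1,2\}$, so $|D-R|\le1$, and $U=0$. At the atom $5$ we have $|D-R|\le3$ and $|U-\pi_\theta U|\le2$. Thus (A1) and (A5) hold, for both signs, with

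$$e^f=e^\lambda+pe^{3\lambda}=(1+\eta^{-2})e^\lambda,\qquad e^{\tilde f}=1+pe^{2\lambda}=1+\eta^{-2}.$$

The limit of the modified right side is at most $2+\kappa+16\eta$.

When $Y=3$, the atom $1$ has weight at most $e^{-2\lambda}$, and the atom $5$ has weight at least $p\eta=e^{-2\lambda}/\eta$. The left side is then at least $(5-3\eta)/(1+\eta)$. Since $\kappa<3$, this exceeds $2+\kappa+16\eta$ if $\eta$ was chosen small enough. For $\kappa=2$, the choice $\eta=0.01$ suffices. The bound therefore fails with probability at least $\eta>\epsilon$. ∎

### 5.5 Proof of Proposition 2

By (A4) and the triangle inequality, $\|\theta-\theta^\star\|/K\le U+D+T+b$. The term $D$ cancels the kernel, so (A5) gives

$$Z\,\varrho_\lambda\big(e^{\lambda\|\theta-\theta^\star\|/K}\big)\le e^{\lambda(T+b)}\,m(e^{\lambda U})\le e^{\lambda(T+b+V)+\tilde f}.$$

By (3) and Jensen's inequality under each $\pi_\theta$ with $\theta\in B$, we have $Z\ge\pi(B)\,e^{-\lambda(v+L\delta+b+T)}$. Dividing and using Jensen's inequality again, we get for every sample $Y$

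$$\varrho_\lambda\big(\|\theta-\theta^\star\|\big)\le K\big(2b+v+L\delta+2T+V\big)+\frac K\lambda\big(\tilde f-\log\pi(B)\big).$$

By (A1′) and Markov's inequality, $T\le w+\lambda^{-1}\big(f+\log\frac1\epsilon\big)$ with probability at least $1-\epsilon$. ∎

## 6 Summary

Ridgway's oracle inequalities for the statistics and for the parameter both hold on the single event (2), where they follow from elementary inequalities. The first is recovered exactly as printed. The second is recovered with three necessary corrections, and is strengthened to a bound on an exponential moment. The coefficient $3$ of $Kf/\lambda$ cannot be lowered in (1), but it drops to $2$ for statistics with bounded differences. We have not revisited the adaptive choice of $\lambda$, the rates for particular priors, or the sampling algorithm.
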